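# Sharp Noise Amplification by Distribution-Preserving Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation-Assisted Sample Synthesis (PASS) adds noise to a base vector and restores its distribution by an optimal transport map $W$. This paper determines how much $W$ can magnify the noise. On the line, $W$ is a contraction for every log-concave base and every noise. We show that this fails in every dimension $d\ge2$. For Gaussian noise of size $\tau$ and a base whose negative log-density has Hessian between $\alpha I$ and $\beta I$, the worst-case Lipschitz constant of $W$ is exactly $\{\alpha(\beta^{-1}+\tau^2)\}^{-1/2}$. A generic base attains this value for all $\tau$ at once. In particular, the optimal map from the Gaussian convolution of a log-concave law back to that law is generically not Lipschitz, although a contraction between the two laws always exists. We also prove that $W$ is a contraction for every noise if and only if the base is Gaussian, which gives a converse to Caffarelli's contraction theorem.

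## I. Introduction

Noise protects synthetic data and makes it more diverse, but it also changes its distribution. The PASS generator of Liu, Shen and Shen [1] removes this distortion. It replaces a base vector $U\sim\mu$ by $W(U+e)$, where $e$ is independent noise and $W$ is the optimal transport map from the law of $U+e$ to $\mu$. The analysis in [1] concerns the ranks that $W$ retains. We ask about distances: can the correction enlarge the noise that the user chose to add?

Earlier work suggests that log-concavity should prevent this. For $d=1$, the map $W$ is a contraction for every noise exactly when $\mu$ is log-concave [2], [3]. For Gaussian noise in any dimension, Klartag and Putterman [4] construct a contraction from the law of $U+e$ onto any log-concave $\mu$. Their map, however, is the heat-flow map of Kim and Milman [5], which generally differs from the optimal one [6], [7]. For $W$ itself, Caffarelli's theorem [8], [9] gives an upper bound. That bound uses only the curvatures of the two laws and ignores that one is a smoothed copy of the other, so one might expect it to be loose.

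This paper shows that the bound cannot be improved in any dimension $d\ge 2$. Specifically:

1. **Exact Amplification.** Theorem 1 gives the worst-case Lipschitz constant of $W$ under Gaussian noise, for every perturbation size and every range of curvatures.
2. **Separation from the Heat Flow.** The contraction theorem of [4] is false for the optimal map, even if the constant one is replaced by a finite constant depending on $\mu$ and $\tau$.
3. **Characterization of Gaussian Bases.** Theorem 2 shows that only Gaussian bases are free of amplification for all noise distributions.

Section II defines amplification and recalls the known bound. Section III states the results, Section IV applies them to PASS, and Section V concludes. The supplementary materials contain the proofs.

## II. Distribution-Preserving Perturbation

### A. Perturbation Function

**Optimal Transport.** Let $P,P'$ be laws on $\mathbb R^d$, with $P$ absolutely continuous. By McCann's theorem [10], some gradient of a convex function pushes $P$ to $P'$, and it is unique $P$-almost everywhere. It minimizes the quadratic cost when second moments are finite. For a base law $\mu$ and a noise law $\nu$, the perturbation function $W$ is this map from $\mu*\nu$ to $\mu$.

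**Amplification.** Let $\operatorname{Lip}(P,P')$ be the infimum of all $L$ such that an $L$-Lipschitz gradient of a convex function on $\mathbb R^d$ pushes $P$ to $P'$, with $\inf\emptyset=\infty$. Put $\operatorname{Lip}(W)=\operatorname{Lip}(\mu*\nu,\mu)$. Two perturbations of the same record satisfy
$$\|W(u+e)-W(u+e')\|\le \operatorname{Lip}(W)\,\|e-e'\|.$$
We write $W_\tau$ when $\nu=N(0,\tau^2I)$.

**Base Distributions.** For $0\le\alpha<\beta\le\infty$, let $\mathcal P_{\alpha,\beta}$ consist of the laws with density $e^{-\Phi}$ and $\alpha I\preceq\nabla^2\Phi\preceq\beta I$. The lower bound means that $\Phi-\alpha\|\cdot\|^2/2$ is convex. The upper bound means that $\Phi$ is finite and $\beta\|\cdot\|^2/2-\Phi$ is convex, and it is dropped when $\beta=\infty$. Thus $\mathcal P_{0,\infty}$ contains all log-concave densities. Each class is closed in $L^1$, hence complete under total variation.

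**Lemma 1** (Limits and products).

1. *If $P_j\to P$ and $P_j'\to P'$ weakly, then $\operatorname{Lip}(P,P')\le\liminf_j\operatorname{Lip}(P_j,P_j')$.*
2. *If $P_1,P_2$ are absolutely continuous, then $\operatorname{Lip}(P_1,P_1')\le\operatorname{Lip}(P_1\otimes P_2,P_1'\otimes P_2')$.*

### B. Curvature Bound

We use Caffarelli's theorem in the following form [8], [9]. Let $P,P'$ have finite second moments and densities $e^{-F},e^{-G}$, and let $B$ be positive definite. Then, for $c>0$,
$$\nabla^2F\preceq c^2B,\quad \nabla^2G\succeq B\quad\Longrightarrow\quad\operatorname{Lip}(P,P')\le c. \tag{1}$$
The nonsmooth case follows from the smooth one by Gaussian convolution and Lemma 1.

Let $\mu\in\mathcal P_{\alpha,\beta}$, and let $e^{-\Phi_t}$ be the density of $\mu*N(0,tI)$. Then $\nabla^2\Phi_t(x)=t^{-1}I-t^{-2}\operatorname{Cov}(U\mid U+e=x)$. The Brascamp–Lieb and Cramér–Rao inequalities give the standard bounds
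$$\frac{\alpha}{1+\alpha t}\,I\preceq\nabla^2\Phi_t\preceq\frac1{\beta^{-1}+t}\,I. \tag{2}$$
Combining (1) and (2) yields
$$\operatorname{Lip}(W_\tau)\le A_{\alpha,\beta}(\tau):=\frac1{\sqrt{\alpha(\beta^{-1}+\tau^2)}}, \tag{3}$$
where $A_{0,\beta}=\infty$.

## III. Amplification Bounds and Their Sharpness

### A. Gaussian Noise

**Theorem 1** (Exact amplification). *Let $d\ge2$ and $0\le\alpha<\beta\le\infty$. The laws $\mu\in\mathcal P_{\alpha,\beta}$ satisfying*
$$\operatorname{Lip}(W_\tau)=A_{\alpha,\beta}(\tau)\quad\text{for every }\tau>0 \tag{4}$$
*form a dense $G_\delta$ subset of $\mathcal P_{\alpha,\beta}$ under total variation.*

**Remark 1.** Taking $\alpha=0$, a generic log-concave law has no perturbation size at which $W_\tau$ is Lipschitz. This remains true among laws with a $\beta$-Lipschitz score.

**Remark 2.** For $0<\alpha<\beta<\infty$, every noise law gives $\operatorname{Lip}(W)\le\sqrt{\beta/\alpha}$. Indeed, mixtures of log-convex functions are log-convex, so convolution preserves the bound $\nabla^2\Phi\preceq\beta I$, and (1) and Lemma 1 apply. Letting $\tau\to0$ in (4) shows that this constant is also exact.

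The mechanism behind Theorem 1 is a delay. Far in the tails, the density of $U+e$ at $x$ is determined by the base density near a point $q$, whereas $W_\tau$ sends $x$ to a different point $p$. We construct a base that keeps $q$ in a region of curvature close to $\beta$ and $p$ in a region of curvature close to $\alpha$. The second coordinate acts as a clock for this construction, which explains the role of $d\ge2$.

### B. General Noise

**Theorem 2** (Characterization of Gaussian bases). *Let $d\ge2$, and let $\mu$ be absolutely continuous with a finite second moment. The following are equivalent.*

- *(a) $\operatorname{Lip}(\mu*\nu,\mu)\le1$ for every noise law $\nu$.*
- *(b) $\operatorname{Lip}(\mu,\mu(\cdot\mid K))\le1$ for every closed convex $K$ with $\mu(K)>0$.*
- *(c) $\mu$ is Gaussian.*

The implications from (c) are consequences of Caffarelli's theorem. The converses are, to our knowledge, new. They show that the univariate class of all log-concave laws [2], [3] shrinks to the Gaussian family already in the plane.

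**Connection with Other Contraction Results.** Criteria for an optimal map to be a contraction have been developed through the convex order [11], [12]. De Philippis and Figalli [13] assume a Gaussian source and deduce a Gaussian factor in the target from equality in Caffarelli's theorem. Theorem 2 assumes no Gaussian reference law. The examples in [6], [7] show that the optimal and heat-flow maps can differ. Theorem 1 shows that one can be non-Lipschitz while the other is a contraction.

## IV. Applications

**Choice of Perturbation Size.** By Theorem 1, $W_\tau$ is a contraction for every base in $\mathcal P_{\alpha,\beta}$ if and only if
$$\tau^2\ge\alpha^{-1}-\beta^{-1}.$$

**Choice of Perturbation Function.** Suppose $\beta<\infty$. The heat-flow map of [4], [5] inverts the flow of $\dot x=\frac12\nabla\Phi_t(x)$ over $0\le t\le\tau^2$. By (2) and Gronwall's inequality, it is $(1+\alpha\tau^2)^{-1/2}$-Lipschitz in every dimension, and it equals $W_\tau$ when $d=1$. It also preserves the base distribution, so it can replace $W_\tau$ when worst-case amplification is the main concern.

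**Choice of Base.** Example 1 of [1] suggests the uniform base on $[0,1]^d$. If the noise has independent coordinates, then $W$ acts coordinatewise and is a contraction. For general noise and $d\ge2$, there is no finite bound. To see this, condition on $\{u_2\le\varepsilon u_1\}$ with $\varepsilon\to0$. The first coordinate then requires the map $u_1\mapsto\sqrt{u_1}$, which is not Lipschitz, and Lemma 1 and Lemma 5 below apply.

## V. Conclusion

In dimension at least two, restoring a log-concave distribution by optimal transport can magnify the injected noise by the full amount that curvature permits. Gaussian bases are the only ones that avoid amplification for every noise.

These results concern worst-case amplification. The laws constructed for Theorem 1 approach the extreme value far in their tails, and we do not determine the amplification experienced by a typical record.

# Supplementary Materials

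## VI. Overview

Section VII reduces Theorem 1 to a planar differential equation with a delayed coefficient. It combines rescaling of transport maps at infinity, used for regularly varying laws in [14], with the classical method of characteristics. Section VIII prepares Theorem 2 using the bisection method of Payne and Weinberger [15] and Lovász and Simonovits [16]. Section IX proves Lemma 1 and both theorems.

## VII. Technical Lemmas for Proving Theorem 1

Fix $d\ge2$ and $0<\alpha<\beta<\infty$. Let $\mathcal V$ be the set of $C^{1,1}$ functions $\Psi$ on $\mathbb R^d$ with
$$\Psi(0)=0,\qquad\nabla\Psi(0)=0,\qquad\alpha I\preceq\nabla^2\Psi\preceq\beta I .$$
It is a compact metric space under locally uniform convergence. Every law in $\mathcal P_{\alpha,\beta}$ is a translate of one with density proportional to $e^{-\Psi}$ for some $\Psi\in\mathcal V$. Translations do not affect $\operatorname{Lip}(W_\tau)$.

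Call $\Phi\in\mathcal V$ *universal* if every $\Psi\in\mathcal V$ is the limit of $R_j^{-2}\Phi(R_j\,\cdot)$ along some sequence $R_j\to\infty$.

**Lemma 2** (Universal potentials). *Universal potentials are dense in $\mathcal V$.*

**Proof of Lemma 2:** Put $\Psi_0=(\alpha+\beta)\|\cdot\|^2/4$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $N\ge1$, the function $\chi_N(u)=\chi(N^{-1}\log\|u\|)$ satisfies
$$\|\nabla\chi_N(u)\|\le \frac{C}{N\|u\|},\qquad \|\nabla^2\chi_N(u)\|\le\frac C{N\|u\|^2}. \tag{5}$$
For $\Psi\in\mathcal V$, the difference $G=\Psi-\Psi_0$ obeys $|G|\le C\|u\|^2$, $\|\nabla G\|\le C\|u\|$, and $\|\nabla^2G\|_{\rm op}\le(\beta-\alpha)/2$. Hence $\|\nabla^2(\chi_NG)\|_{\rm op}\le(\beta-\alpha)/2+C/N$. It follows that $\Psi_0+(1-N^{-1/2})\chi_NG$ lies in $\mathcal V$ for large $N$ and converges to $\Psi$.

Thus the elements $\Psi_0+G\in\mathcal V$ with $G$ compactly supported in $\mathbb R^d\setminus\{0\}$ are dense. Choose a sequence $(\Psi_0+G_j)_{j\ge1}$ of them that has every element of $\mathcal V$ as a subsequential limit. Given any further such element $\Psi_0+G_0$, set $R_0=1$ and
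$$\Phi=\Psi_0+\sum_{j\ge0}R_j^2\,G_j(\cdot/R_j).$$
Let $R_j$ grow so quickly that the summands have disjoint supports and, for $j\ge1$, only the $j$th can be nonzero on $\{R_j/j\le\|u\|\le jR_j\}$. Then $\Phi\in\mathcal V$. Moreover, $R_j^{-2}\Phi(R_j\,\cdot)$ and $\Psi_0+G_j$ agree on $\{1/j\le\|u\|\le j\}$, and both are $O(j^{-2})$ on the inner ball. So $\Phi$ is universal. Taking $R_1$ large makes $\Phi=\Psi_0+G_0$ on any prescribed ball. $\square$

For the rest of this section, fix a universal $\Phi$, the base $\mu\propto e^{-\Phi}$, and $t=\tau^2>0$. Put $L=\operatorname{Lip}(W_\tau)$, which is finite by (3). Denote the Moreau envelope by
$$Q\Psi(x)=\min_q\Big\{\Psi(q)+\frac{\|x-q\|^2}{2t}\Big\}.$$
For $\Psi\in\mathcal V$, the envelope is strongly convex with a Lipschitz gradient, and
$$\nabla Q\Psi(x)=\nabla\Psi(q),\qquad\text{where }x=q+t\nabla\Psi(q). \tag{6}$$

**Lemma 3** (Characteristics at infinity). *Let $\Psi\in\mathcal V$, and let $(x,p)$ and $(\bar x,\bar p)$ be solutions of*
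$$\dot x=\nabla\Psi(p),\qquad\dot p=\nabla Q\Psi(x) \tag{7}$$
*that tend to zero as $s\to-\infty$. Then $\|p(s)-\bar p(s)\|\le L\|x(s)-\bar x(s)\|$ for all $s$.*

**Proof of Lemma 3:** *Rescaling.* Applying (1) and (2) in both directions shows that $W_\tau$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$. Its Jacobian determinant is therefore bounded away from zero and infinity.

The density of $U+e$ at $x$ is proportional to $\int\exp\{-\Phi(u)-\|x-u\|^2/(2t)\}\,du$. The function $\Phi(u)+\|x-u\|^2/(2t)$ has minimum $Q\Phi(x)$ and Hessian between $(\alpha+1/t)I$ and $(\beta+1/t)I$. So this density is within constant factors of $e^{-Q\Phi(x)}$. The change-of-variables formula and continuity give
$$\sup_x|\Phi(W_\tau(x))-Q\Phi(x)|<\infty. \tag{8}$$

Choose $R_j\to\infty$ with $R_j^{-2}\Phi(R_j\,\cdot)\to\Psi$. By the Arzelà–Ascoli theorem, a subsequence of $R_j^{-1}W_\tau(R_j\,\cdot)$ converges locally uniformly to an $L$-Lipschitz gradient $S$ of a convex function, with $S(0)=0$. The operator $Q$ commutes with this rescaling. It also preserves locally uniform convergence in $\mathcal V$, because the minimizer in (6) satisfies $\|q\|\le\|x\|$. Dividing (8) by $R_j^2$ yields
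$$\Psi(S(x))=Q\Psi(x)\quad\text{for all }x. \tag{9}$$

*Invariance.* Almost everywhere, $S$ has a symmetric Jacobian, and (9) gives $\nabla S(x)\,\nabla\Psi(S(x))=\nabla Q\Psi(x)$. The flow of $\dot x=\nabla\Psi(S(x))$ is bi-Lipschitz at each time. By Fubini's theorem, almost every trajectory avoids the exceptional null set at almost every time, so $(x(s),S(x(s)))$ solves (7). Continuity extends the integrated equation to every starting point. Hence the graph of $S$ is invariant under (7).

*Identification.* For any two solutions of (7), with differences $\delta x$ and $\delta p$, strong convexity gives a constant $c>0$ such that
$$\frac d{ds}\langle\delta x,\delta p\rangle\ge c\,(\|\delta x\|^2+\|\delta p\|^2). \tag{10}$$
Fix $s_0$, and let $(y,S(y))$ be the solution on the graph with $y(s_0)=x(s_0)$. First compare it with the zero solution. Since $\langle y,S(y)\rangle\ge0$, (10) shows that $(y,S(y))$ is square integrable on $(-\infty,s_0]$. It therefore tends to zero along some sequence $s_j\to-\infty$.

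Now compare it with $(x,p)$. The inner product in (10) vanishes at $s_0$ and tends to zero along $s_j$, so the two solutions coincide. Thus $p=S(x)$, and likewise $\bar p=S(\bar x)$. The claim follows because $S$ is $L$-Lipschitz. $\square$

For $a>0$, define
$$h_a=(1+ta)^{-1/2},\qquad\omega_a=ah_a,\qquad\Delta_a=-\frac{\log h_a}{\omega_a}.$$
Writing $1+ta=e^{2r}$ gives $\Delta_a=tr/(2\sinh r)$. Hence $\Delta_a$ is strictly decreasing in $a$.

**Lemma 4** (Delayed system). *Let $a,b\in(\alpha,\beta)$. Let $(\psi_s)_{s\in\mathbb R}$ be a family of $C^{1,1}$ functions on $\mathbb R$, piecewise constant in $s$ with finitely many pieces. Assume that $\psi_s(u)=au^2/2$ for $s<0$ and that all $\psi_s''$ take values in a compact subinterval of $(\alpha,\beta)$. Then any two solutions of*
$$\dot x=\psi_s'(p),\qquad\dot p=(Q\psi_{s-\Delta_b})'(x),\qquad p(0)=h_ax(0) \tag{11}$$
*satisfy $|p(T)-\bar p(T)|\le L|x(T)-\bar x(T)|$ for all $T\ge0$.*

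**Proof of Lemma 4:** Fix $T$ and the two initial conditions. We first modify the difference $\psi_s(u)-au^2/2$ in three ways.

- Multiply it by $\chi_N(u)$ for $|u|\ge1$. For large $N$, the two solutions are unchanged on $[0,T]$. By (5), the second derivatives of $\psi_s$ remain in a compact subinterval of $(\alpha,\beta)$.
- Mollify it in $s$ with a kernel supported in $[0,\varepsilon]$. The vector field stays uniformly Lipschitz and locally bounded, and it changes only on a time set of measure $O(\varepsilon)$. By Gronwall's inequality, the solutions converge as $\varepsilon\to0$.
- Multiply it by a smooth cutoff in $s$, with values in $[0,1]$, that equals one for $s\le T$ and vanishes for large $s$.

We may therefore assume that $\psi_s(u)=au^2/2+g(u,e^{\omega_bs})$, where $g\in C^{1,1}(\mathbb R^2)$ has compact support in $\mathbb R\times[1,\infty)$. Define
$$\Psi_M(u)=\frac a2u_1^2+\frac b2\sum_{i\ge2}u_i^2+g(u_1,u_2/M).$$
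Its Hessian is $\operatorname{diag}(a+\partial_1^2g,b,\dots,b)+O(1/M)$, so $\Psi_M\in\mathcal V$ for large $M$.

For $s\le0$, system (7) with $\Psi=\Psi_M$ has the solutions
$$p_1=p_1(0)e^{\omega_as},\quad p_2=Me^{\omega_bs},\quad x_1=p_1/h_a,\quad x_2=p_2/h_b,$$
with all other coordinates zero. Indeed, both $p$ and the point $q$ in (6) lie in $\{u_2\le M\}$, where $\Psi_M$ is quadratic. These solutions tend to zero at $-\infty$.

Continue them to $[0,T]$. Since $\partial_2\Psi_M(u)=bu_2+O(1/M)$ uniformly in $u$, we have
$$q_2=h_b^2x_2+O(1/M),\qquad \dot x_2=bp_2+O(1/M),\qquad\dot p_2=bh_b^2x_2+O(1/M).$$
Consequently, up to errors $O(1/M)$,
$$p_2=Me^{\omega_bs},\qquad x_2=Me^{\omega_bs}/h_b,\qquad q_2=Me^{\omega_b(s-\Delta_b)}.$$
It follows that
$$\partial_1\Psi_M(p)=\psi_s'(p_1)+O(M^{-2}),\qquad\partial_1\Psi_M(q)=\psi_{s-\Delta_b}'(q_1)+O(M^{-2}).$$
By (6), $(x_1,p_1)$ solves (11) up to errors $O(M^{-2})$, so it converges to the corresponding solution of (11). The second coordinates of our two solutions differ by $O(1/M)$. Apply Lemma 3 and let $M\to\infty$. $\square$

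## VIII. Technical Lemmas for Proving Theorem 2

In this section, $\mu$ is absolutely continuous and has a finite second moment.

**Lemma 5** (From noise to conditioning). *If $\operatorname{Lip}(\mu*\nu,\mu)\le L$ for every finitely supported $\nu$, then $\operatorname{Lip}(\mu,\mu(\cdot\mid K))\le L$ for every closed convex $K$ with $\mu(K)>0$.*

**Proof of Lemma 5:** A closed convex set is a decreasing intersection of polyhedra. By Lemma 1, it suffices to treat $K=\{u:\langle z_i,u\rangle\le c_i,\ 1\le i\le N\}$ with distinct nonzero $z_i$. Set $z_0=0$, $c_0=0$, and
$$m(u)=\max_{0\le i\le N}\{\langle z_i,u\rangle-c_i\}.$$
Let $K_i$ be the set where index $i$ attains the maximum. These sets partition $\mathbb R^d$ up to $\mu$-null sets, and $K_0=K$.

Let $J$ be independent of $U\sim\mu$, with $\Pr(J=i)=\mu(K_i)$. Use the noise $Rz_J$, write $W^R$ for its perturbation function, and put $Y_R=W^R(U+Rz_J)\sim\mu$. Let $Y$ have conditional law $\mu(\cdot\mid K_J)$ given $J$, so that $Y\sim\mu$ as well. Optimality gives $\operatorname E\langle U+Rz_J,Y_R\rangle\ge \operatorname E\langle U+Rz_J,Y\rangle$. Therefore
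$$\operatorname E\big[m(Y_R)-\langle z_J,Y_R\rangle+c_J\big]=\operatorname E\langle z_J,Y-Y_R\rangle\le \frac{2\operatorname E\|U\|^2}R .$$
The integrand on the left is nonnegative. On $\{Y_R\notin K_J\}$, it is at least the gap between the two largest terms in $m(Y_R)$. That gap is almost surely positive, and its law does not depend on $R$. Hence $\Pr(Y_R\in K_J)\to1$ as $R\to\infty$.

The law of $Y_R$ given $J=0$ thus converges to $\mu(\cdot\mid K)$. This law is the image of $\mu$ under $W^R$, so Lemma 1 gives the claim. $\square$

**Lemma 6** (Splitting). *If $\mu$ satisfies condition (b) of Theorem 2, then it is a product of univariate laws in some orthonormal basis.*

**Proof of Lemma 6:** Assume $d\ge2$ and center $\mu$. Let $w$ be a unit eigenvector for the largest eigenvalue $\sigma^2$ of its covariance.

Suppose $K$ is convex and $\int_K\langle w,u\rangle\,d\mu=0$. Rotate a half-space about a given affine subspace of codimension two. By the intermediate value theorem, some position cuts $K$ into two parts on each of which the integral vanishes.

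Enumerate the subspaces $\{u_i=r,\ u_j=r'\}$ with $i<j$ and $r,r'$ rational. Starting from $\mathbb R^d$, cut every cell at stage $n$ through the $n$th subspace. The partitions generate a filtration with $\operatorname E[\langle w,U\rangle\mid\mathcal F_n]=0$. By martingale convergence, the conditional laws of $U$ converge weakly, almost surely, to its conditional law $\pi$ given $\mathcal F_\infty$. Moreover, $\langle w,\cdot\rangle$ has mean zero under $\pi$, and Lemma 1 gives $\operatorname{Lip}(\mu,\pi)\le1$.

The support of $\pi$ lies on a line. Otherwise, some two-coordinate projection of its convex hull would have a rational interior point, which the corresponding cut excludes.

Write this line as $y+\mathbb Rv$ with $\|v\|=1$. By uniqueness, the optimal map from $\mu$ to $\pi$ is $S(u)=y+T(\langle v,u\rangle)v$ almost everywhere, with $T$ nondecreasing. Every 1-Lipschitz gradient of a convex function satisfies
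$$\|S(u)-S(u')\|^2\le\langle S(u)-S(u'),u-u'\rangle .$$
So $T$ is 1-Lipschitz on a set of full measure for $\langle v,U\rangle$. Hence
$$\operatorname{Var}_\pi\langle w,\cdot\rangle=\langle w,v\rangle^2\operatorname{Var}T(\langle v,U\rangle)\le\langle w,v\rangle^2\operatorname{Var}\langle v,U\rangle\le\sigma^2 .$$
The left side has expectation $\sigma^2$, so equality holds almost surely. We may then take $v=w$, and $T$ is a translation. Since the conditional mean is zero, $\pi$ is the product of the law of $\langle w,U\rangle$ and a point mass on $w^\perp$.

Averaging over $\pi$ shows that $\langle w,U\rangle$ is independent of the component of $U$ in $w^\perp$. By Lemma 1(2), the law of that component again satisfies (b). Induction on $d$ finishes the argument. $\square$

## IX. Technical Proofs of Main Results

**Proof of Lemma 1:** For part 1, take maps along a subsequence whose Lipschitz constants approach a finite lower limit. Tightness of both sequences of laws bounds their values at zero. A further subsequence converges locally uniformly. The limit is the gradient of a convex function, has the required Lipschitz bound, and pushes $P$ to $P'$. Constant sequences show that a finite infimum is attained.

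For part 2, let $\nabla\varphi$ be an $L$-Lipschitz optimal map between the products. By uniqueness, it agrees almost everywhere with the product of the two optimal maps. By Fubini's theorem, $\nabla_{u_1}\varphi(\cdot,u_2)$ pushes $P_1$ to $P_1'$ for some fixed $u_2$. $\square$

**Proof of Theorem 1:**

**Part (1): Universal potentials satisfy (4).** Assume $0<\alpha<\beta<\infty$ and use the notation of Section VII. Fix $a,k\in(\alpha,\beta)$ and $b\in(a,\beta)$. Write $h=h_a$, $\omega=\omega_a$, $\Delta=\Delta_b$, and
$$\ell=\sqrt{\frac{k}{a(1+tk)}}.$$
We apply Lemma 4 to
$$\psi_s(u)=\begin{cases}\frac a2u^2,&s<0,\\[2pt] \frac a2(u-1)^2,&0\le s<\Delta,\\[2pt] \frac a2(u-1)_-^2+\frac k2(u-1)_+^2,&s\ge\Delta.\end{cases}$$
Put $X=x-1$, $P=p-1$, and $\eta=P-hX$. The admissible initial conditions in (11) form the line $\eta=h-1$.

*First interval.* On $[0,\Delta]$, system (11) reads
$$\dot X=aP,\qquad\dot P=ah^2(X+1).$$
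Thus $\dot\eta=-\omega(\eta-h)$ and $\eta(s)=h-e^{-\omega s}$. At time $\Delta$, the solutions fill the line $\eta=\eta_1$, where
$$\eta_1=e^{-\omega\Delta_a}-e^{-\omega\Delta_b}<0$$
because $\Delta_a>\Delta_b$.

*Second interval.* On $[\Delta,2\Delta]$, as long as $P<0$, the system reads
$$\dot X=aP,\qquad\dot P=ah^2X.$$
This linear flow carries the line $\eta=\eta_1$ onto the line $\eta=\eta_2$, where $\eta_2=e^{-\omega\Delta}\eta_1<0$. The latter meets $P=-\ell X$ at
$$z_*=(X_*,-\ell X_*),\qquad X_*=-\frac{\eta_2}{h+\ell}>0.$$
The open quadrant $\{X>0>P\}$ is invariant under this linear flow run backward. Hence every point of the line $\eta=\eta_2$ near $z_*$ is reached at time $2\Delta$ by a solution of (11).

*Third interval.* For $s\ge2\Delta$, the system in this quadrant reads
$$\dot X=aP,\qquad\dot P=\frac{k}{1+tk}X=a\ell^2X.$$
The solution through $z_*$ is $e^{-a\ell(s-2\Delta)}z_*$, and it never leaves the quadrant. Fix $r>0$. For small $\varepsilon>0$, the solution through $z_*+\varepsilon(1,h)$ also remains there until $T=2\Delta+r/(a\ell)$. At that time, the two solutions differ by
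$$\delta X=\varepsilon\Big(\cosh r+\frac h\ell\sinh r\Big),\qquad\delta P=\varepsilon\,(h\cosh r+\ell\sinh r).$$
Lemma 4 gives $L\ge\delta P/\delta X$, and this ratio tends to $\ell$ as $r\to\infty$. Letting $a\downarrow\alpha$ and $k\uparrow\beta$ gives $L\ge A_{\alpha,\beta}(\tau)$, which matches (3). Universality does not depend on $\tau$, so (4) follows.

Convergence in $\mathcal V$ implies convergence of the laws in total variation, by dominated convergence. Lemma 2 therefore shows that (4) holds on a dense subset of $\mathcal P_{\alpha,\beta}$.

**Part (2): Genericity.** Now let $0\le\alpha<\beta\le\infty$. For integers $N\ge1$, let $\mathcal C_N$ be the set of $\mu\in\mathcal P_{\alpha,\beta}$ such that
$$\operatorname{Lip}(W_\tau)\le\min\{A_{\alpha,\beta}(\tau)-1/N,\ N\}\quad\text{for some }\tau\in[1/N,N]. \tag{12}$$
Each $\mathcal C_N$ is closed, by Lemma 1 and compactness of the interval. By (3), condition (4) holds exactly outside $\bigcup_N\mathcal C_N$.

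The subclasses $\mathcal P_{\alpha',\beta'}\subseteq\mathcal P_{\alpha,\beta}$ with $0<\alpha'<\beta'<\infty$ have a dense union. If $\alpha=0$, first replace $\Phi$ by $(1-\varepsilon)\Phi+\varepsilon\min(\beta,1)\|\cdot\|^2/2$ to obtain a positive lower bound $\alpha'$. Otherwise take $\alpha'=\alpha$. If $\beta=\infty$, then replace the convex function $\Phi-\alpha'\|\cdot\|^2/2$ by its Moreau envelope with a small parameter. After normalization, both approximations converge in total variation.

These subclasses increase as $\alpha'\downarrow\alpha$ and $\beta'\uparrow\beta$. Eventually, $A_{\alpha',\beta'}$ exceeds the right side of (12) throughout $[1/N,N]$. By Part (1), the complement of $\mathcal C_N$ is dense. Baire's theorem gives the result. $\square$

**Proof of Theorem 2:** Suppose $\mu$ is Gaussian with covariance $\Sigma$. The density of $\mu*\nu$, multiplied by $\exp(x^\top\Sigma^{-1}x/2)$, is a mixture of log-affine functions and hence log-convex. For finitely supported $\nu$, (1) applies with $B=\Sigma^{-1}$ and $c=1$. Lemma 1 extends the bound to every $\nu$, so (c) implies (a). Lemma 5 shows that (a) implies (b).

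Assume (b) and center $\mu$. By Lemma 6, $\mu=\rho_1\otimes\dots\otimes\rho_d$ in suitable orthonormal coordinates. By Lemma 1(2), each factor satisfies (b) on the line.

*Regularity of the factors.* Let $\xi$ be the quantile function of a factor. Conditioning on an interval produces the quantile function $v\mapsto\xi(u_0+\lambda v)$, where $0\le u_0\le1-\lambda$. By (b),
$$|\xi(u_0+\lambda v)-\xi(u_0+\lambda v')|\le|\xi(v)-\xi(v')|,\qquad v,v'\in(0,1).$$
Let $\xi$ be differentiable at $v$, and let $w\in(0,1)$. Take $\lambda=\min\{w/v,(1-w)/(1-v)\}$ and $u_0=w-\lambda v$. Then every Dini derivative of $\xi$ at $w$ is at most $\xi'(v)/\lambda$.

Thus $\xi$ is locally Lipschitz, and $\xi'(v)>0$ because $\xi$ is not constant. Since $\lambda\to1$ locally uniformly as $|w-v|\to0$, interchanging $v$ and $w$ shows that $\log\xi'$ extends continuously to $(0,1)$. Each factor is therefore carried by an open interval, containing zero, on which its density is continuous and positive.

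*Tilting a factor.* For $\theta\in\mathbb R$, condition $\mu$ on the convex set $\{|u_2|\le\varepsilon(1+\theta u_1)\}$. The ratio $\rho_2([-r,r])/r$ is bounded and has a positive limit as $r\downarrow0$. By dominated convergence, the conditional laws converge as $\varepsilon\to0$ to
$$\rho^\theta\otimes\delta_0\otimes\rho_3\otimes\dots\otimes\rho_d,\qquad \rho^\theta(du)\propto(1+\theta u)_+\,\rho_1(du).$$
By Lemma 1, the increasing map $T_\theta$ from $\rho_1$ to $\rho^\theta$ is 1-Lipschitz.

Let $f$ and $F$ be the density and distribution function of $\rho_1$, and let $\mathcal I$ be its carrying interval. Put $G(x)=\int_{-\infty}^xuf(u)\,du$, which is negative on $\mathcal I$. The distribution function of $\rho^\theta$ is $F+\theta G+O(\theta^2)$, uniformly in $x$. Hence, for each $x\in \mathcal I$,
$$T_\theta(x)=x-\theta\,\frac{G(x)}{f(x)}+o(\theta).$$
For $x<y$, the inequality $T_\theta(y)-T_\theta(x)\le y-x$ holds for both signs of $\theta$. So $G/f$ equals a constant $-c<0$ on $\mathcal I$. Differentiating gives $cf'=-xf$, and thus $f\propto e^{-x^2/(2c)}$ on $\mathcal I$. Since $f=-G/c$ tends to zero at both ends of $\mathcal I$, we must have $\mathcal I=\mathbb R$.

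Therefore $\rho_1$ is Gaussian. The same argument applies to every factor, which proves (c). $\square$

## References

[1] Y. Liu, R. Shen, and X. Shen, "Novel uncertainty quantification through perturbation-assisted sample synthesis," arXiv:2305.18671.

[2] T. Lewis and J. W. Thompson, "Dispersive distributions, and the connection between dispersivity and strong unimodality," *J. Appl. Probab.*, vol. 18, 1981.

[3] W. Droste and W. Wefelmeyer, "A note on strong unimodality and dispersivity," *J. Appl. Probab.*, vol. 22, 1985.

[4] B. Klartag and E. Putterman, "Spectral monotonicity under Gaussian convolution," arXiv:2107.09496.

[5] Y.-H. Kim and E. Milman, "A generalization of Caffarelli's contraction theorem via (reverse) heat flow," *Math. Ann.*, vol. 354, 2012.

[6] A. Tanana, "Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map," *Commun. Contemp. Math.*, vol. 23, 2021.

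[7] H. Lavenant and F. Santambrogio, "The flow map of the Fokker–Planck equation does not provide optimal transport," *Appl. Math. Lett.*, vol. 133, 2022.

[8] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[9] S. Chewi and A.-A. Pooladian, "An entropic generalization of Caffarelli's contraction theorem via covariance inequalities," *C. R. Math.*, vol. 361, 2023.

[10] R. J. McCann, "Existence and uniqueness of monotone measure-preserving maps," *Duke Math. J.*, vol. 80, 1995.

[11] M. Fathi, N. Gozlan, and M. Prod'homme, "A proof of the Caffarelli contraction theorem via entropic regularization," arXiv:1904.06053.

[12] "A contraction criterion for monotone measure-preserving maps via convex-order projection," arXiv:2612.51013.

[13] G. De Philippis and A. Figalli, "Rigidity and stability of Caffarelli's log-concave perturbation theorem," arXiv:1605.09702.

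[14] C. de Valk and J. Segers, "Tails of optimal transport plans for regularly varying probability measures," preprint, 2018.

[15] L. E. Payne and H. F. Weinberger, "An optimal Poincaré inequality for convex domains," *Arch. Rational Mech. Anal.*, vol. 5, 1960.

[16] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Structures Algorithms*, vol. 4, 1993.
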